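# The Exact Cost of Robust Client Election in Federated Data Aggregation

Claude

*Autonomous unpublished manuscript*

## Abstract

Fluid democracy lowers the cost of federated learning by letting the clients elect the few who upload their models. We determine how few can be elected safely. Suppose that an adversary controls a fraction $\beta$ of $n$ clients and must be kept below a share $\theta>\beta$ of the elected weight. In the full-information model, for every fixed number $r$ of election rounds, the least possible number of uploads is
$$(1+o(1))\,\frac{\ln^{(r)}n}{D(\theta\|\beta)},$$
where $D$ is binary relative entropy and $\ln^{(r)}$ is the $r$-fold logarithm. The lower bound holds for every network, weighting rule and message length. It rests on a sharp theorem about coalitions: in any one-round protocol with at most $n^{1-c}$ outcomes, an arbitrarily small constant fraction of the players can force some outcome. A new protocol attains the bound and improves on the guarantee of Feige's lightest-bin protocol.

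## 1. Introduction

In federated learning (FL), a server aggregates model updates from many clients, and each upload is expensive. Kesari and Kesari (2025) proposed that clients delegate votes to one another and that only those holding enough votes upload. On a network of 40 clients, they observed that fewer uploads let a smaller adversary take the majority. They left open the best threshold for general networks. Behind this lies a broader question: over all ways in which clients can elect the uploaders, what is the least cost of withstanding a given adversary?

Our first contribution is a theorem on steering elections. If a one-round protocol has at most $n^{1-c}$ outcomes, then some coalition of $\varepsilon n$ clients can force one fixed outcome with probability $1-\varepsilon$. Messages may have any length and distribution. The exponent is optimal, since the statement fails for $n+1$ outcomes.

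Our second contribution is the resulting lower bound on uploads. With fewer than $(1-c)\ln^{(r)}n/D(\theta\|\beta)$ of them, a $\beta$ fraction of the clients can take a share $\theta$ of the weight with probability tending to one. This covers liquid, viscous and viscous-retained democracy with any threshold rule.

Our third contribution is a protocol that meets this bound. The two results also give the exact cost of the *do no harm* property under attack, for honest voters of equal competence.

Section 2 reviews earlier work and Section 3 defines the model. Section 4 proves the lower bounds. Section 5 gives the protocol and the resulting trade-off. Section 6 lists open questions.

## 2. Related Work

### 2.1 Adversarial Defense in FL

Robust aggregation rules need the adversary's share of the aggregated updates to stay below a breakdown point (Blanchard et al., 2017; Yin et al., 2018). Allouah et al. (2024) show that relative entropy governs the sample size when a trusted server samples clients at random. Decentralized systems use committees instead (Che et al., 2021; Touat et al., 2026). We study elections in which all fresh randomness comes from the clients, some of whom are corrupt.

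### 2.2 Client Election Mechanisms

Our model is the full-information model of Ben-Or and Linial (1985). Russell and Zuckerman (2001) and Feige (1999) gave fast election protocols for it. Feige's lightest-bin protocol elects $O(\ln n)$ players in one round.

Lower bounds for short messages follow from the theorem of Kahn, Kalai and Linial (1988); see Russell, Saks and Zuckerman (2002) and Chattopadhyay et al. (2025). Filmus et al. (2019) treat biased bits, and Bourgain, Kahn and Kalai (2014) study rare events on the cube. For unrestricted messages, Chattopadhyay and Gurumukhani (2026) proved Friedgut's conjecture: in one round with two outcomes, $O(n/\sqrt{\ln n})$ players can force an outcome. See also Friedgut (2026). For coalitions of linear size, we raise the number of outcomes from two to $n^{1-c}$. We know of no earlier determination of the leading constant in the committee size.

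Several of our tools are borrowed. Lemma 4.2 is a form of the global hypercontractivity of Keevash, Lifshitz, Long and Minzer (2019). Deriving an entropy inequality from an extremal measure is in the spirit of Rothaus (1981) and Austin (2020). The induction over rounds follows the pattern of Russell, Saks and Zuckerman and of Chattopadhyay et al.

## 3. Model

### 3.1 Delegation Process

There are $n$ clients and $r$ rounds. In each round, every client sends a message from a finite set. Honest clients draw their messages independently, from distributions that may depend on the client and on earlier rounds. The outcome is a fixed function of all the messages, so the server has no coins unknown to the adversary.

In an *election with budget $k$*, the outcome is a probability vector of weights on the clients with at most $k$ nonzero entries. These clients upload.

For example, a message may be a delegation choice. It may also be a finite-precision similarity score from which delegations are computed, as in the FedVRD algorithm of Kesari and Kesari.

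### 3.2 Adversary

The adversary knows the protocol and picks a coalition in advance. In each round it sees the honest messages and then chooses the coalition's messages. Its computation is unlimited.

### 3.3 Cost

Fix $0<\beta<\theta\le1$. A coalition *captures* the election if its total weight is at least $\theta$. Let $k_r(n)$ be the least budget of an $r$-round election that no coalition of at most $\beta n$ clients captures with probability above $1/2$. We write $\ln^{(0)}n=n$ and
$$D(\theta\|\beta)=\theta\ln\frac\theta\beta+(1-\theta)\ln\frac{1-\theta}{1-\beta}.$$

## 4. Steering an Election

This section has three results.

- A one-round protocol with few outcomes can be steered (Theorem 1).
- The same holds for $r$ rounds (Theorem 2).
- An election with a small budget can be captured (Theorem 3).

The idea is as follows. If each outcome could be ruled out by a few clients in many disjoint ways, we could rule out all outcomes at once, which is impossible. So some outcome is protected against small changes. We show that a protected outcome can be forced.

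### 4.1 Preliminaries

Fix $c,\varepsilon\in(0,1/10]$ and let $N$ be sufficiently large. Up to and including Theorem 1, asymptotics refer to $N\to\infty$ and are uniform in $n$, the alphabets and the distributions.

The random set $\Delta$ contains each coordinate independently with probability $\varepsilon$. We write $x_Z$ and $x_{-Z}$ for the restrictions of $x$ to $Z$ and to its complement. For a measure $\sigma$, its marginal on $Z$ is $\sigma_Z$, with values $\sigma(x_Z)$. For a set $X$ of strings, $X^B$ consists of the strings that agree outside $B$ with a member of $X$. Relative entropy is written $\mathrm{KL}$.

**Lemma 4.1** (Kahn, Kalai and Linial, 1988; Bourgain et al., 1992). *Fix $\varepsilon,\kappa,\eta,\delta\in(0,1)$ and let $m$ be large. Let $W\subseteq[m]$ contain each element independently with probability $\varepsilon$. If $\mathcal F$ is closed under subsets and $\Pr[W\in\mathcal F]\ge\kappa$, then $\Pr[W\setminus V\in\mathcal F]\ge1-\eta$ for some $V$ with $|V|\le\delta m$.*

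This is the usual iteration of their influence theorem. While the probability lies in $[\kappa,1-\eta]$, excluding some element from $W$ raises it by $\Omega(\ln m/m)$.

**Lemma 4.2.** *Let $\Psi$ map a finite product probability space to $[0,1]$. Suppose $\mathbb E[\Psi\mid y_R]\le\zeta$ everywhere, whenever $|R|\le d$. Then*
$$\mathbb E_\Delta\mathbb E\big[\mathbb E[\Psi\mid y_{-\Delta}]^2\big]\le\big(6^d\zeta^{1/4}+(1-\varepsilon)^{d+1}\big)\,\mathbb E\Psi .$$

*Proof.* Let $\mathbb E_i$ average over coordinate $i$. Put $L_R=\prod_{i\in R}(1-\mathbb E_i)$ and $\mathsf T=\prod_i(\mathbb E_i+L_i/3)$. We first show that every $F$ with values in a Hilbert space satisfies
$$\mathbb E\|\mathsf TF\|^4\le\sum_R\mathbb E_{y_R}\big(\mathbb E_{y_{-R}}\|L_RF\|^2\big)^2.\tag{1}$$
For a constant $e$ and a mean-zero $v$, expanding the fourth power gives
$$\mathbb E\|e+v/3\|^4\le\|e\|^4+\tfrac89\|e\|^2\mathbb E\|v\|^2+\tfrac1{27}\mathbb E\|v\|^4\le(\mathbb E\|e+v\|^2)^2+\mathbb E\|v\|^4 .$$
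Apply this in the last coordinate and use induction on the others. In the first term, regard $F$ as taking values in $L^2$ of the last coordinate. In the second, fix that coordinate. The two terms give the sets $R$ without and with the last coordinate, which proves (1).

Let $F$ be the part of $\Psi$ of degree at most $d$ in the Efron–Stein decomposition. For $|R|\le d$ and fixed $y_R$, the function $L_R\Psi$ is a signed sum of at most $2^d$ functions, each with values in $[0,1]$ and mean at most $\zeta$. By orthogonality,
$$\mathbb E_{y_{-R}}(L_R\mathsf T^{-1}F)^2\le36^d\zeta,\qquad\sum_R\|L_R\mathsf T^{-1}F\|_2^2\le18^d\,\mathbb E\Psi .$$
So (1) gives $\|F\|_4^4\le648^d\zeta\,\mathbb E\Psi$. By Hölder's inequality, $\|F\|_2^2=\langle\Psi,F\rangle\le6^d\zeta^{1/4}\mathbb E\Psi$. Finally, a component of degree $s$ survives the averaging over $\Delta$ with probability $(1-\varepsilon)^s$. ∎

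### 4.2 Protected Outcomes

Let $f:\prod_i\Sigma_i\to[M]$ be a one-round protocol with message distributions $\pi_i$. We may assume that they have full support. Add a *blank* symbol $\circ$ to each alphabet and set $\pi_i^\circ=(1-\varepsilon)\pi_i+\varepsilon\delta_\circ$. To *fill* a blank is to replace it by an element of $\Sigma_i$.

Consider a chain $C_0\supseteq C_1\supseteq\cdots$ of sets of strings with blanks. It is *protected* if every $x\in C_{l+1}$ has a set $H(x)$ of at most $N^{1-c}$ coordinates such that filling at most $\ln N$ blanks of $x$ outside $H(x)$ always gives a member of $C_l$. If $(C_l)$ is protected, then so is $(C_l^B)$ for every $B$. Put $L=\lceil N^c\rceil$.

**Lemma 4.3.** *If $M\le N^{1-3c}$, there are an outcome $o$ and a protected chain such that $\pi^\circ(C_{2L})\ge1/N$ and every member of $C_0$ can be filled to give $o$.*

*Proof.* Let $C_0(o)$ consist of the strings that can be filled to give $o$. Let $C_{l+1}(o)$ consist of the members of $C_l(o)$ that have a set $H(x)$ as above. It suffices to show that the $M$ sets $C_{2L}(o)$ cover all strings.

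Suppose $x$ lies in none of them. Fix $o$ and a set $H$ with $|H|\le N^{1-c}$. A string outside $C_{l+1}(o)$ can be moved outside $C_l(o)$ by filling at most $\ln N$ blanks outside $H$. So at most $2L\ln N$ such fills move $x$ outside $C_0(o)$.

Do this for each outcome in turn, always starting from $x$, with $H$ the set of coordinates filled for earlier outcomes. This is allowed because $2ML\ln N\le N^{1-c}$. The fills for different outcomes are disjoint. Perform them all, and fill the remaining blanks arbitrarily. The resulting input has no outcome, a contradiction. ∎

### 4.3 Pivotal Events

Add a second symbol, the *wildcard* $*$. For a set $X$ of strings with blanks, let $\overline X$ consist of the strings whose wildcards can be replaced, by messages or blanks, to give a member of $X$. Let $\mu_t$ be the product of the measures $(1-t)\pi_i^\circ+t\delta_*$. Then $\mu_t(\overline X)$ is nondecreasing in $t$, and
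$$\mathbb E_\Delta\,\mu_t\big(\overline X^{\,\Delta}\big)\le\mu_{t+\varepsilon}(\overline X).\tag{2}$$

For $A=\overline X$ and $a\in\Sigma_j\cup\{\circ\}$, define the *pivotal event*
$$P_{j,a}=\{x: x^{j\to*}\in A,\ x^{j\to a}\notin A\},$$
where $x^{j\to a}$ is $x$ with coordinate $j$ set to $a$. Differentiating gives $\frac d{dt}\mu_t(A)=\sum_{j,a}\pi_j^\circ(a)\mu_t(P_{j,a})$.

Suppose that a protected chain has $\mu_{t_0}(\overline{C_{l_0+L}})\ge1/N$, where $t_0\in\{\varepsilon,3\varepsilon\}$. Choose $t\in[t_0,t_0+\varepsilon]$ and $l\in\{l_0,\dots,l_0+L-1\}$ uniformly. The function $\ln\mu_t(\overline{C_l})$ is monotone in each variable and lies in $[-\ln N,0]$. By Markov's inequality, there is a choice for which $\mu=\mu_t$, $A=\overline{C_l}$ and $A^+=\overline{C_{l+1}}$ satisfy
$$\sum_{j,a}\pi^\circ_j(a)\mu(P_{j,a})\le\frac{3\ln N}\varepsilon\,\mu(A),\qquad\mu(A\setminus A^+)\le\frac{3\ln N}{N^c}\,\mu(A).\tag{3}$$
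We call this a *regular choice*. Write $\nu=\mu(\cdot\mid A)$, and write $\mu_j$ for the law of coordinate $j$ under $\mu$.

Each $x\in A^+$ inherits a set $H(x)$ from one of its completions in $C_{l+1}$. Changing at most $\ln N$ blanks of $x$ outside $H(x)$, to any symbols, keeps it in $A$. Put $H(x)=\emptyset$ outside $A^+$. Define
$$J(x)=H(x)\cup\{j:x\in P_{j,\circ}\}\quad(x\in A),$$
and $J(x)=\emptyset$ outside $A$. By (3), $\mathbb E_\nu|J|\le2N^{1-c}$.

Set $c_1=\varepsilon c/(200\ln(2/\varepsilon))$.

**Lemma 4.4.** *Let $\omega$ be the product of $\mu_V$ and any probability measure on the coordinates outside $V$. Suppose that*
$$\omega(A\setminus A^+)\le N^{-c/2},\qquad\omega(i\in J)\le N^{-c/2}\ \text{ for all } i\in V\setminus S.$$
*Let $j\in V\setminus S$, let $Z\supseteq[n]\setminus V$, and let $0\le h(x)\le\min\{1,N^{c/8}\mu(P_{j,a}\mid x_Z)\}$. Then*
$$\mathbb E_\Delta\mathbb E_\omega\big[\mathbb E_\omega[h\mid x_{V\setminus(S\cup\Delta)}]^2\big]\le N^{-c_1}\mathbb E_\omega h .$$

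*Proof.* Let $d=\lfloor c\ln N/(100\ln(2/\varepsilon))\rfloor$. Take $R\subseteq V\setminus S$ with $|R|\le d$, and put $R'=R\cup\{j\}$. Let $\mathcal M$ be the event that membership in $A$ is not constant as $x_{R'}$ varies. This event contains $P_{j,a}$ and depends only on $x_{-R'}$. Hence $\mathbb E_\omega[h\mid x_R]\le N^{c/8}\omega(\mathcal M)$.

On $\mathcal M$, putting wildcards on $R'$ gives a member of $A$. Turn them into blanks one at a time. If we leave $A$, then $J$ meets $R'$ at the string just before the exit. Otherwise the final string lies in $A$, and some change of its blanks in $R'$ leaves $A$. Then either it lies in $A\setminus A^+$ or its set $H$ meets $R'$.

In every case, some pattern of blanks and wildcards on $R'$ gives a string that lies in $A\setminus A^+$ or has $J\cap R'\ne\emptyset$. Each pattern has probability at least $(\varepsilon/2)^{d+1}$. Therefore
$$\omega(\mathcal M)\le(2/\varepsilon)^{d+1}(d+2)N^{-c/2},$$
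and so $\mathbb E_\omega[h\mid x_R]\le N^{-c/4}$. Now apply Lemma 4.2 to $\Psi=\mathbb E_\omega[h\mid x_{V\setminus S}]$. The factor it gives is at most $N^{-c/20}+N^{-2c_1}\le N^{-c_1}$. ∎

This already handles outcomes that are not too rare.

**Lemma 4.5.** *If a protected chain has $\mu_{3\varepsilon}(\overline{C_L})\ge N^{-c_1/2}$, then $\mu_{5\varepsilon}(\overline{C_0^S})\ge1-\varepsilon$ for some $S$ with $|S|\le N/2$.*

*Proof.* Make a regular choice with $t_0=3\varepsilon$ and $l_0=0$. Let $S=\{i:\mu(i\in J)>N^{-c/2}\}$, so that $|S|\le2N^{1-c/2}$. Put $Y=[n]\setminus(S\cup\Delta)$ and $\phi=\mu(A\mid x_Y)$. The Efron–Stein inequality gives
$$\operatorname{Var}\phi\le\sum_{j\in Y}\mathbb E\big(\phi(x^{j\to*})-\phi(x)\big)^2\le\sum_{j\notin S}\sum_a\mu_j(a)\,\mathbb E\,\mu(P_{j,a}\mid x_Y)^2 .$$
Apply Lemma 4.4 with $V=Z=[n]$ and $h=1_{P_{j,a}}$. With (3), this gives $\mathbb E_\Delta\operatorname{Var}\phi\le(3/\varepsilon)N^{-c_1}\mu(A)\ln N$.

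Since $\mathbb E\phi=\mu(A)\ge N^{-c_1/2}$, Chebyshev's inequality shows that $\phi>0$ with probability $1-o(1)$. The lemma follows from (2). ∎

### 4.4 Rare Outcomes

It remains to raise the measure from $1/N$ to $N^{-c_1/2}$. This is the main step. Split $[n]$ into $m$ intervals of nearly equal length, called *blocks*.

**Lemma 4.6.** *There is an $m=m(c,\varepsilon)$ with the following property. If a protected chain has $\mu_\varepsilon(\overline{C_{2L}})\ge1/N$, then*
$$\mu_{3\varepsilon}\big(\overline{C_L^{S\cup U}}\big)\ge N^{-c_1/2}$$
*for some $S$ with $|S|\le N/2$ and some union $U$ of at most $4\varepsilon m$ blocks.*

*Proof.* Make a regular choice with $t_0=\varepsilon$ and $l_0=L$. We will find a measure on $A$ whose relative entropy to $\mu$ is small after few coordinates are erased. Set
$$K=\frac{12}\varepsilon,\quad\lambda=\frac{c_1\varepsilon^2}{40K},\quad\eta=\frac{\lambda\varepsilon}4,\quad\alpha=\frac{\lambda\varepsilon c_1}{20},\quad\gamma=\frac{10K}{\varepsilon^2m}.$$
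Choose $\delta$ small and then $m$ large, so that $\gamma(\delta m+2)\le\alpha$ and Lemma 4.1 holds with $\kappa=\lambda$. The random union of blocks $W$ contains each block independently with probability $\varepsilon$.

**Step 1: typical strings.** For $j$ in block $b$, put $Z_j=[n]\setminus\{i\in b:i\ge j\}$. For $x\in A$, define
$$\Lambda_b(x)=\sum_{j\in b}\sum_a\mu_j(a)\,\nu(P_{j,a}\mid x_{Z_j}).$$
Inserting a wildcard never takes a string out of $A$, and a wildcard has probability at least $\varepsilon$. So for $x\in A$ and any symbol $s$, with $P_{j,*}=\emptyset$,
$$-1_{P_{j,s}}(x)\le\frac{\nu(s\mid x_{-j})}{\mu_j(s)}-1\le\frac1\varepsilon\sum_a\mu_j(a)1_{P_{j,a}}(x).\tag{4}$$
Averaging the upper bound and multiplying along the block gives, for $j\in b$,
$$\frac1{\mu(A\mid x_{Z_j})}=\prod_{i\in b,\ i\ge j}\frac{\nu(x_i\mid x_{Z_i})}{\mu_i(x_i)}\le e^{\Lambda_b(x)/\varepsilon}.\tag{5}$$

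Let $G$ consist of the $x\in A$ such that $\sum_b\Lambda_b(x)\le K\ln N$ and, for every union of blocks $V$,
$$\mu(A\setminus A^+\mid x_{-V})\le N^{-c/2},\qquad\mathbb E_\mu\big[|J|\mid x_{-V}\big]\le N^{1-2c/3}.\tag{6}$$
Any $F\ge0$ supported on $A$ satisfies $\mathbb E_\nu\mathbb E_\mu[F\mid x_{-V}]\le\mathbb E_\nu F$. So (3) and Markov's inequality give $\nu(G)\ge3/4-o(1)\ge1/2$.

**Step 2: an extremal measure.** For a probability measure $\sigma$ on $G$, define
$$\partial(\sigma)=\sum_b\mathbb E_\sigma\ln\frac{\sigma(x_b\mid x_{-b})}{\nu(x_b\mid x_{-b})}\ge0 .$$
Let $\sigma$ minimize $\partial(\sigma)-\lambda\,\mathrm{KL}(\sigma\|\nu)$. A minimizer exists by compactness. Comparison with $\nu(\cdot\mid G)$ shows that the minimum is at most $m\ln2$. Tensorization of entropy and (5) give
$$\mathrm{KL}(\sigma\|\nu)\le\mathrm{KL}(\sigma\|\mu)\le\sum_b\mathbb E_\sigma\ln\frac{\sigma(x_b\mid x_{-b})}{\mu(x_b)}\le\partial(\sigma)+\frac{K\ln N}\varepsilon .\tag{7}$$
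It follows that $\partial(\sigma)\le3\lambda K\ln N/\varepsilon$.

We claim that every probability measure $\tau\ll\sigma$ satisfies
$$\mathbb E_W\,\mathrm{KL}(\tau_{-W}\|\sigma_{-W})\le(1-\lambda\varepsilon)\,\mathrm{KL}(\tau\|\sigma).\tag{8}$$
Draw $X\sim\sigma$. For small $s>0$, draw a bit $\xi$ that equals $1$ with probability $s\tau(X)/\sigma(X)$. Both conditional laws of $X$ are supported on $G$. Averaging the objective over them and using minimality gives $\sum_bI(\xi;X_b\mid X_{-b})\ge\lambda I(\xi;X)$.

Since $I(\xi;X_Z)=s\,\mathrm{KL}(\tau_Z\|\sigma_Z)+O(s^2)$, letting $s\to0$ yields
$$\sum_b\big[\mathrm{KL}(\tau\|\sigma)-\mathrm{KL}(\tau_{-b}\|\sigma_{-b})\big]\ge\lambda\,\mathrm{KL}(\tau\|\sigma).$$
The bracket is the relative entropy lost when block $b$ is resampled from $\sigma(\cdot\mid x_{-b})$. Resample each block at the times of an independent rate-one Poisson clock, until time $\ln\frac1{1-\varepsilon}$. The relative entropy given the clocks shrinks in expectation by a factor at most $(1-\varepsilon)^\lambda\le1-\lambda\varepsilon$. The resampled blocks are distributed as $W$, and the marginal on the other blocks is unchanged. This proves (8).

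Inequality (8) also holds with any marginal $\sigma_{-V}$ in place of $\sigma$. To see this, extend a measure on $x_{-V}$ by $\sigma(x_V\mid x_{-V})$ and use data processing.

**Step 3: heavy blocks and coordinates.** Call $b$ *heavy at $x$* if $\Lambda_b(x)>\gamma\varepsilon\ln N$ or $\sigma(x_b\mid x_{-b})>N^\gamma\mu(x_b)$. The negative part of a log-likelihood ratio has mean at most $1$. So by (7), the expected number of heavy blocks under $\sigma$ is at most $5K/(\gamma\varepsilon)=\varepsilon m/2$.

Conditioning on the set of heavy blocks raises $\partial$ by at most $m^2$ on average, because that set has entropy at most $m$. By Markov's inequality it has a value $U_0$, made of at most $\varepsilon m$ blocks, for which the conditioned measure $\rho$ satisfies
$$\rho\le2^{m+3}\sigma,\qquad\partial(\rho)\le13\lambda K\ln N/\varepsilon .\tag{9}$$
Indeed, these three requirements fail with probabilities at most $1/2$, $1/8$ and $1/4$.

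For a union of blocks $V$, let $\omega_V=\sigma_{-V}\times\mu_V$. Let $S$ contain every $i$ with $\omega_V(i\in J)>N^{-c/2}$ for some $V$. By (6), $|S|\le2^mN^{1-c/6}\le N/2$.

From now on, $j$ ranges over the coordinates outside $S\cup U_0$. Let $h_{j,a}(x)=\nu(P_{j,a}\mid x_{Z_j})$ on the support of $\rho$, and let $h_{j,a}=0$ elsewhere. By the definition of $G$ and by (5), every $x$ satisfies
$$\sum_{j,a}\mu_j(a)h_{j,a}(x)\le K\ln N,\qquad h_{j,a}(x)\le N^\gamma\mu(P_{j,a}\mid x_{Z_j}).\tag{10}$$
Since $\gamma\le c/8$, Lemma 4.4 applies to $h_{j,a}$ and $\omega_V$ whenever $V$ contains the block of $j$.

**Step 4: reduction to predicting pivotal events.** Let $Y=Y(W)=[n]\setminus(S\cup U_0\cup\Delta\cup W)$. We claim that
$$\mathrm{KL}(\rho_Y\|\mu_Y)\le2\,\partial(\rho)+\frac2{\varepsilon^2}\sum_{j,a}\mu_j(a)\,\mathbb E_\rho\big[\mathbb E_\rho[h_{j,a}\mid x_Y]^2\big].\tag{11}$$
Reveal the coordinates of $Y$ in increasing order. The past of $j$ lies inside $Z_j$. Given this past, let $p$ be the law of $x_j$ under $\rho$, and let $q$ be the $\rho$-average of the laws $\nu(x_j=\cdot\mid x_{Z_j})$.

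The variational formula for relative entropy gives
$$\mathrm{KL}(p\|\mu_j)\le2\,\mathrm{KL}(p\|q)+\chi^2(q\|\mu_j).$$
By convexity and the chain rule within each block, the expectations of $\mathrm{KL}(p\|q)$ sum over $j$ to at most $\partial(\rho)$. By (4),
$$\chi^2(q\|\mu_j)\le2\varepsilon^{-2}\sum_a\mu_j(a)\,\mathbb E_\rho[h_{j,a}\mid\text{past}]^2.$$
Jensen's inequality now gives (11).

Give the tuple $(j,a,\Delta,x)$ the *mass*
$$\frac{\mu_j(a)\,h_{j,a}(x)\,\rho(x)\Pr(\Delta)}{K\ln N}.$$
By (10), the tuples with $(\Delta,x)$ in a given event have total mass at most the probability of that event when $x\sim\rho$.

For a given tuple, write $h=h_{j,a}$ and $g_W(x)=\mathbb E_\rho[h\mid x_{Y(W)}]$. The expectation of the sum in (11) is $K\ln N$ times the integral of $\mathbb E_Wg_W$ against the mass. Call a tuple *persistent* if $\Pr_W[g_W(x)\ge\lambda]\ge\lambda$. Every other tuple has $\mathbb E_Wg_W\le2\lambda$.

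**Step 5: persistent tuples have mass $o(1)$.** For a persistent tuple, apply Lemma 4.1 to the family of all subsets of the sets $W'$ with $g_{W'}(x)\ge\lambda$. We obtain a union of blocks $V$ such that
$$\Pr_W\big[W\setminus V\subseteq W'\text{ for some }W'\text{ with }g_{W'}(x)\ge\lambda\big]\ge1-\eta .\tag{12}$$
Remove from $V$ the blocks of $U_0$, which do not affect $g$, and add the block of $j$. Then (12) still holds and $V$ has at most $\delta m+1$ blocks.

There are at most $2^m$ choices of $V$, so it suffices to treat the tuples assigned to one of them. Put $\omega=\omega_V$ and $T=V\setminus(S\cup\Delta)$. All but $o(1)$ of their mass satisfies
$$\rho(x)\le N^\alpha\omega(x),\qquad\mathbb E_\omega[h\mid x_T]\le N^{-c_1/2}.\tag{13}$$

For the first inequality, factor $\sigma(x_V\mid x_{-V})$ block by block. The ratio of the factor for $b$ to $\sigma(x_b\mid x_{-b})$ has $\sigma$-mean at most $1$, so it exceeds $\ln N$ with probability $o(1)$. No block of $V$ is heavy on the support of $\rho$. The inequality then follows from (9) and $\gamma(\delta m+2)\le\alpha$.

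By Lemma 4.4, Markov's inequality and (10), the tuples that satisfy the first inequality but violate the second have mass at most $N^{\alpha-c_1/2}=o(1)$.

Let $Q$ be the set of remaining tuples. For fixed $(j,a,\Delta)$, define the measure $\tau(x)=h(x)\rho(x)1_Q$. Put $Z=Z(W)=T\cup([n]\setminus(V\cup W))$. If $W\setminus V\subseteq W'$, then $Y(W')\subseteq Z$, so $g_{W'}$ is a function of $x_Z$.

Call a tuple in $Q$ *exceptional* if, for some such pair $W,W'$,
$$\rho(x_Z)<\frac{\omega(x_Z)}{\ln N}\qquad\text{or}\qquad\tau(x_Z)<\frac{\rho(x_Z)\,g_{W'}(x)}{\ln N}.$$
For each pair, the first event has $\rho$-probability at most $1/\ln N$, and the second has $\tau$-measure at most $\mathbb E_\rho h/\ln N$. So the exceptional tuples have mass at most $2\cdot4^m/\ln N$. By (12), every other tuple in $Q$ satisfies
$$\Pr_W\big[\tau(x_Z)\ge N^{-\alpha}\omega(x_Z)\big]\ge1-\eta .\tag{14}$$

Suppose that $Q$ has mass above $2\cdot4^m/(\eta\ln N)$. Then for some $(j,a,\Delta)$ and some value $y$ of $x_T$ with $\tau(y)>0$, the exceptional tuples make up at most an $\eta$ fraction of $\tau(y)$.

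Let $\hat\tau$ be the law of $u=x_{-V}$ under $\tau$ given $x_T=y$. Put $\ell=\ln(\mu(y)/\tau(y))$. By (13),
$$\ell\ge(c_1/2-\alpha)\ln N,\qquad\ln\frac{\hat\tau(u)}{\sigma(u)}\le\ell+\alpha\ln N .$$
By (14), with probability at least $1-2\eta$ over $u\sim\hat\tau$ and $W$,
$$\ln\frac{\hat\tau(u_{-W})}{\sigma(u_{-W})}\ge\ell-\alpha\ln N .$$
The negative part of this logarithm has mean at most $1$. So (8), applied to $\sigma_{-V}$, gives
$$(1-2\eta)(\ell-\alpha\ln N)-1\le(1-\lambda\varepsilon)(\ell+\alpha\ln N).$$
Hence $\lambda\varepsilon\ell/2\le2\alpha\ln N+1$, that is, $\ell\le(c_1/5)\ln N+O(1)$. This contradicts the lower bound on $\ell$. Therefore $Q$ has mass $o(1)$.

**Step 6: conclusion.** By (9), (11) and Step 5,
$$\mathbb E_{\Delta,W}\mathrm{KL}(\rho_Y\|\mu_Y)\le\Big(\frac{26\lambda}\varepsilon+\frac{4\lambda+o(1)}{\varepsilon^2}\Big)K\ln N\le\frac{c_1}4\ln N .$$
Fix a $W$ with at most $3\varepsilon m$ blocks for which the average over $\Delta$ is at most $(c_1/2)\ln N$, and let $U=U_0\cup W$. Since $\rho$ is supported on $A$, we have $\mu(A^{S\cup U\cup\Delta})\ge e^{-\mathrm{KL}(\rho_Y\|\mu_Y)}$. Jensen's inequality and (2) finish the proof. ∎

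### 4.5 Forcing an Outcome

**Theorem 1.** *For $c,\varepsilon\in(0,1/10]$ there are $m$ and $N_0$ such that the following holds for all $N\ge N_0$ and all $n$. Every one-round protocol with at most $N^{1-3c}$ outcomes has*

- *an outcome $o$,*
- *a set $S$ of at most $N$ clients, and*
- *a union $U$ of at most $4\varepsilon m$ of the $m$ blocks*

*with this property. If $R$ contains each client independently with probability $6\varepsilon$, then $S\cup U\cup R$ can force $o$ with probability at least $1-\varepsilon$, taken over $R$ and the honest messages.*

*Proof.* Take the outcome and chain from Lemma 4.3. Lemma 4.6 gives sets $S_1$ and $U$. Lemma 4.5, applied to the protected chain $(C_l^{S_1\cup U})$, gives a set $S_2$. Put $S=S_1\cup S_2$.

With probability at least $1-\varepsilon$ under $\mu_{5\varepsilon}$, some messages on $S\cup U$, on the blanks and on the wildcards produce $o$. Each coordinate is independently a blank or a wildcard with probability at most $6\varepsilon$. Otherwise it has its honest distribution. ∎

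**Theorem 2.** *Fix $r\ge1$ and $c,\varepsilon\in(0,1)$, and let $n$ be large. In every $r$-round protocol with at most $(\ln^{(r-1)}n)^{1-c}$ outcomes, some coalition of at most $\varepsilon n$ clients can force some fixed outcome with probability at least $1-\varepsilon$.*

*Proof.* It suffices to take $\varepsilon$ small and obtain coalition size $O_r(\varepsilon n)$ and error $O_r(\varepsilon)$. Let $N=(\ln^{(r-1)}n)^{1-c/2}$. For each history of the first $r-1$ rounds, apply Theorem 1 to the last round, with $c/6$ in place of $c$. If $r=1$, fix by averaging a set $R$ of size at most $7\varepsilon n$, and we are done.

For $r\ge2$, split the clients into $\lceil N/\varepsilon\rceil$ nearly equal groups. Enlarge each $S$ to the union $S'$ of the groups it meets, so that $|S'|\le2\varepsilon n$. Regard $(o,S',U)$ as the outcome of the first $r-1$ rounds. It takes $e^{O(N)}\le(\ln^{(r-2)}n)^{1/2}$ values.

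By induction, a coalition of size $\varepsilon n$ forces one of these values with probability at least $1-\varepsilon$. Add to it the corresponding $S'$ and $U$, and an independent set $R$. The added clients behave honestly until the last round, in which the coalition forces $o$. Fix $R$ by averaging. ∎

For one round, the exponent cannot be improved. Let each client pick one of $n+1$ bins uniformly, and output the first empty bin. A coalition of $\beta n$ clients can force a given bin only if no honest client picks it. This has probability $e^{-(1-\beta)}+o(1)$.

### 4.6 Capturing the Elected Weight

**Theorem 3.** *Fix $r\ge1$, $0<\beta<\theta\le1$ and $c\in(0,1)$. Every $r$-round election with budget*
$$k\le(1-c)\,\frac{\ln^{(r)}n}{D(\theta\|\beta)}$$
*is captured with probability $1-o(1)$ by some coalition of at most $\beta n$ clients.*

*Proof.* We may take $k$ to be the integer part of the bound. Choose $\beta'<\beta''<\beta$ so close to $\beta$ that $kD(\theta\|\beta')\le(1-2c/3)\ln^{(r)}n$. Split the clients into $k^2$ nearly equal groups.

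Say that a union of groups $T$ *dominates* an ordered list of $k$ distinct groups if, for every $i\le k$, it contains at least $\theta i$ of the first $i$. Let $T$ contain each group independently with probability $\beta'$.

Every binary word of length $k$ with $\lceil\theta k\rceil$ ones has a cyclic shift in which each prefix has density at least $\theta$. To find it, subtract $\theta$ from every letter and start after a minimum of the partial sums. So $T$ dominates a given list with probability at least
$$\tfrac1k\Pr\big[\mathrm{Bin}(k,\beta')=\lceil\theta k\rceil\big]=e^{-kD(\theta\|\beta')-O(\ln k)} .$$
The event $|T|>\beta''n$ has probability $e^{-\Omega(k^2)}$, and there are at most $k^{2k}$ lists. Independent sampling and a union bound therefore give sets $T_1,\dots,T_M$, each of size at most $\beta''n$, such that every list is dominated by one of them, where
$$M=e^{kD(\theta\|\beta')+O(\ln k)}\le(\ln^{(r-1)}n)^{1-c/2}.$$

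Given the elected weights, list $k$ groups that carry all the weight, from heaviest to lightest. By summation by parts, a set that dominates this list has weight at least $\theta$.

Define a new outcome as the first $i$ for which $T_i$ has weight at least $\theta$. For any fixed $\varepsilon<\beta-\beta''$, Theorem 2 gives a coalition $B$ of at most $\varepsilon n$ clients that forces some $i$ with probability at least $1-\varepsilon$. Then $B\cup T_i$ captures the election, with the members of $T_i\setminus B$ behaving honestly. ∎

Allowing the server to abort or exceed its budget does not avoid the attack. Treat this as one more outcome. The adversary then forces either that outcome or a capture.

## 5. Cost and Robustness Analysis

We now give a protocol that meets Theorem 3. Identify the clients with $\mathbb Z_n$, and set
$$s=\lceil\theta k/\beta\rceil,\qquad p=\Pr[\mathrm{Bin}(n,s/n)=k],\qquad M=\lceil2n\ln n/p\rceil .$$
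The server holds a public table $z^1,\dots,z^M\in\mathbb Z_n^n$. When client $i$ sends $x_i$, it *matches* the row $z$ if $x_i-z_i\in\{0,\dots,s-1\}$.

> **Algorithm 1: First Exact Match**
>
> **Client $i$:**
> 1. Send the name $x_i$ of a uniformly random client.
>
> **Server:**
>
> 2. Find the first row that exactly $k$ clients match.
> 3. Request the updates of those clients and give each weight $1/k$.

**Theorem 4.** *Fix $r\ge1$, $0<\beta<\theta\le1$ and $c>0$. There is an $r$-round election with equal weights and budget at most $(1+c)\ln^{(r)}n/D(\theta\|\beta)$ that every coalition of at most $\beta n$ clients captures with probability $o(1)$. Consequently,*
$$k_r(n)=(1+o(1))\,\frac{\ln^{(r)}n}{D(\theta\|\beta)} .$$

*Proof.* Let $r=1$, and let $k$ be the integer part of the stated budget. Choose the rows independently and uniformly. For a fixed vector of messages, each row has exactly $k$ matches with probability $p$. The probability that some vector has no such row is at most $n^n(1-p)^M\le n^{-n}$. Fix a table in which every vector has one. The algorithm then elects $k$ clients whatever the adversary sends.

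A capture requires a row with at most $(1-\theta)k$ honest matches. For any fixed coalition and row, the number of honest matches is binomial with mean at least $(1-\beta)s$. By the Chernoff bound, it is at most $(1-\theta)k$ with probability at most
$$p'=\exp\Big(-(1-\beta)s+(1-\theta)k+(1-\theta)k\ln\frac{(1-\beta)s}{(1-\theta)k}\Big).$$
Stirling's formula gives $p=\exp(-s+k+k\ln(s/k)-O(\ln k))$. Since $s=\theta k/\beta+O(1)$,
$$\ln\frac{p'}p=\beta s-\theta k-\theta k\ln\frac sk-(1-\theta)k\ln\frac{1-\theta}{1-\beta}+O(\ln k)=-kD(\theta\|\beta)+O(\ln k).$$
So the capture probability is at most $Mp'\le n(\ln n)^{O(1)}e^{-kD(\theta\|\beta)}=n^{-c+o(1)}$.

For $r>1$, choose $\beta=\beta_0<\dots<\beta_{r-1}<\beta_r=\theta$, with $\beta_{r-1}$ close to $\beta$. In round $i$, run the one-round election among the previously elected clients, with parameters $(\beta_{i-1},\beta_i)$ and slack $c/2$. Each round fails with probability $o(1)$. The last round starts with $\Theta(\ln^{(r-1)}n)$ clients, so it meets the budget.

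Together with Theorem 3, this gives the formula for $k_r(n)$. ∎

For fixed $\beta$ and $\theta$, the table has polynomial size, so the server runs in polynomial time.

For comparison, the lightest-bin protocol uses $n/k$ bins. Its guarantee requires more than $(1-\theta)k$ honest clients in every bin, which needs
$$k\sim\frac{\ln n}{(1-\theta)\ln\frac{1-\theta}{1-\beta}+\theta-\beta}.$$
The denominator is smaller than $D(\theta\|\beta)$ by $\theta\ln(\theta/\beta)-\theta+\beta>0$. For an honest majority ($\theta=1/2$), the coefficients of $\ln n$ are as follows.

| Corrupt fraction $\beta$ | Lightest bin | Optimum |
|---|---|---|
| $0.1$ | $9.42$ | $1.96$ |
| $1/3$ | $43.8$ | $17.0$ |
| $0.45$ | $426$ | $199$ |

We end with the *do no harm* property (Kahng, Mackenzie and Procaccia, 2021), the benchmark adopted by Kesari and Kesari. Suppose that after the election each honest client votes correctly with probability $q>1/2$, independently of everything else, and corrupt clients vote incorrectly. The weighted majority decides.

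Put $\theta_q=1-1/(2q)$ and assume $0<\beta<\theta_q$. Direct voting is then correct with probability $1-o(1)$. An election *does no harm under attack* if it is also correct with probability $1-o(1)$ against every coalition of at most $\beta n$ clients.

**Corollary 5.** *For fixed $r$ and $c\in(0,1)$, doing no harm under attack is possible with budget $(1+c)\ln^{(r)}n/D(\theta_q\|\beta)$ and impossible with budget $(1-c)\ln^{(r)}n/D(\theta_q\|\beta)$.*

*Proof.* For the first part, apply Theorem 4 with $\theta$ slightly below $\theta_q$. Then $q(1-\theta)>1/2$, and the law of large numbers applies.

For the second part, apply Theorem 3 with $\theta$ slightly above $\theta_q$. After a capture, the expected weight of correct votes is at most $q(1-\theta)<1/2$. By Markov's inequality, the accuracy is at most $2q(1-\theta)+o(1)$, which stays bounded away from one. ∎

## 6. Future Work

Our results are asymptotic, with $\beta$, $\theta$ and $r$ fixed, and the lower bound needs very large $n$. The second-order term in $k_r(n)$ is open, as is the regime in which $\theta-\beta$ shrinks with $n$. Algorithm 1 ignores data quality and does not pass weight along delegation edges. It would be useful to know whether a rule that favors competent clients can reach the same cost, and how training converges under repeated elections.
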